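# The Exact Sample Exponent of Robust Average-Reward Policy Evaluation in Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The average reward of a policy with mixing time $t$ can be estimated to accuracy $\varepsilon$ from about $t/\varepsilon^2$ simulated transitions, whatever the number of states. Existing model-free methods for the *robust* average reward instead sweep over all state-action pairs. We determine how many simulator calls are needed when the state space is arbitrarily large. The answer is one explicit formula, with upper and lower bounds that match up to logarithmic factors throughout the polynomial range. It holds for every law-invariant uncertainty set polynomially below a critical strength, and only the nominal chain is assumed to mix. For the Chi-square set with radius $t^{-\alpha}$, $\alpha>1$, and accuracy $t^{-\beta}$, the complexity is $t^{1+2\beta+(2-\alpha)_+\lfloor 2\beta/(\alpha-1)\rfloor+o(1)}$ away from the jumps of this exponent. We also obtain the exact exponents for the Cressie–Read, CVaR, Kullback–Leibler (KL), total variation and contamination sets.

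## 1 Introduction

Robust Markov decision processes (MDPs) judge a policy by its worst performance over a set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). Wang et al. (2023) showed that the worst-case average reward can be learned from nominal samples. Their algorithms combine relative value iteration with a multi-level Monte-Carlo estimator of the robust Bellman operator, and each iteration visits every state.

A main reason to want model-free methods is that the states may be too many to visit. Without uncertainty this causes no difficulty for policy evaluation, because one can average the rewards along a trajectory. With uncertainty, the worst-case kernel depends on the robust value function, which depends in turn on the worst-case kernel at later states. Simulations must then be nested inside simulations. This paper determines the cost of that nesting.

### 1.1 Challenges and Contributions

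Let $\psi(u)$ be the largest change the adversary can make to the probability of an event whose nominal probability is $u\le1/2$. Define

$$\theta(u)=\psi(u)\min\{t,\sqrt{t/u}\},\qquad \kappa(u)=\frac{t^2\psi(u)^2}{u},$$

$$K(\varepsilon)=\sup\Big\{\prod_{i=1}^k\kappa(u_i):\ k\ge0,\ u_i\in(0,\tfrac12],\ \prod_{i=1}^k\theta(u_i)\ge\varepsilon\Big\}.\tag{1}$$

Our main result is that the sample complexity is $tK(\varepsilon)/\varepsilon^2$, up to logarithmic factors in the value and in the argument. Thus $K$ is the price of robustness.

**We solve the robust Bellman equation under nominal mixing alone.** In the span seminorm, the effect of the adversary accumulates linearly over a mixing time. In a norm that averages squares along nominal trajectories, its effect through events of probability $u$ is only $\theta(u)$. This gives a contraction without any assumption on the other kernels in the uncertainty set.

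**We design a nested estimator that attains (1).** Nesting once per time step costs exponentially in $t$, and nesting to a common depth is wasteful. We split the next-state distribution into quantile blocks, and give each block its own depth and sampling rate.

**We prove a matching lower bound for all adaptive algorithms.** For each $u$ we construct two chains whose robust values differ by about $\theta(u)$, but which take about $\max\{t,1/u\}$ observations to tell apart. When these chains are composed, both the gaps and the costs multiply.

**We compute the exponent for standard uncertainty sets.** For the Chi-square set with radius $\delta$, robustness is free up to logarithms when $\delta\le t^{-2}$. For $t^{-2}\ll\delta\ll t^{-1}$, the complexity jumps by a factor $\delta t^2$ each time $\varepsilon$ crosses a power of $\sqrt{\delta t}$.

### 1.2 Related Work

**Robust average-reward RL.** The asymptotic results of Wang et al. (2023) were followed by finite-sample bounds for evaluation (Xu et al., 2025) and control (Chen et al., 2025; Roch et al., 2025; Lu et al., 2026). Yang et al. (2026) obtained minimax rates for total variation. These bounds grow at least linearly in the number of states. State-independent rates for a single robust expectation appear in Levy et al. (2020) and Duchi & Namkoong (2021).

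**Nested simulation.** Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. The closest algorithm to ours is the recursive multilevel scheme of Beck et al. (2023) for discounted Bellman equations. Its cost is polynomial in $1/\varepsilon$, with an exponent that grows with the horizon. Syed & Wang (2023) and Şen et al. (2026) obtain accuracy exponents independent of the nesting depth, with constants that depend on it. We determine the joint dependence on horizon, accuracy and uncertainty set.

**Techniques.** Our contraction argument is an average-reward analogue of the Picard estimate for backward stochastic differential equations (Pardoux & Peng, 1990). We use the randomized multilevel estimator of Blanchet & Glynn (2015) in truncated form, as do Asi et al. (2021) and Wang et al. (2024). The lower bound uses moment matching (Lepski et al., 1999; Cai & Low, 2011), a coupling lemma of Maurer et al. (2007), and a composition argument in the style of Gavinsky et al. (2019).

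## 2 Preliminaries and Problem Formulation

**Average-reward MDPs.** Consider a finite MDP $(\mathcal S,\mathcal A,\mathsf P,r)$ with $r\in[0,1]$ and a stationary policy $\pi$. Let $P$ be the nominal state transition matrix under $\pi$.

**Assumption 1.** Any two rows of $P^t$ are within total variation distance $1/2$.

Write $\mu$ for the stationary distribution, $\mathrm{sp}$ for the span, and $\mathrm{sd}$ for the standard deviation.

**Robust average-reward MDPs.** A *law-invariant uncertainty model* is a nonempty set $\mathcal W$ of probability densities on $[0,1]$ with the following property: if $w\in\mathcal W$ and $\int f(w')\le\int f(w)$ for all convex $f$, then $w'\in\mathcal W$. The set $\mathcal P_s^a$ consists of the distributions $q\ll\mathsf P_s^a$ whose likelihood ratio, under $\mathsf P^a_s$, has the law of some $w\in\mathcal W$. Support-preserving $f$-divergence balls are examples. The function $\psi$ in (1) is

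$$\psi(u)=\sup_{w\in\mathcal W}\Big|\int_0^u(w-1)\Big|.$$

The robust average reward $g^\pi_{\mathcal P}$ is the infimum of the average reward of $\pi$ over kernels in $\bigotimes_{s,a}\mathcal P_s^a$. We put

$$\sigma_s^a(V)=\inf_{q\in\mathcal P_s^a}qV,\qquad DV(s,a)=\mathsf P_s^aV-\sigma_s^a(V).$$

**Sample complexity.** A query at any pair $(s,a)$ returns $r(s,a)$ and a fresh sample from $\mathsf P_s^a$. The learner knows $\mathcal S,\mathcal A,\pi,\mathcal W,t$ and $\varepsilon$. Let $N(t,\varepsilon)$ be the least query budget with which it can estimate $g^\pi_{\mathcal P}$ within $\varepsilon$, with probability at least $2/3$, on every instance of any size satisfying Assumption 1.

Fix an arbitrary integer $B\ge1$. Throughout, $\Lambda=(\log t)^C$ and $t\ge t_0$, where $C$ and $t_0$ are large constants depending only on $B$.

**Assumption 2.** $\sup_u\theta(u)\le t^{-1/B}$ and $t^{-B}\le\varepsilon\le1/\Lambda$.

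We write $x\lesssim y$ if $x\le(\log t)^cy$ for some $c$ depending only on $B$. These exponents $c$ never depend on $C$, which is chosen after them.

## 3 Nested Rollouts for Policy Evaluation

For $d:\mathcal S\times\mathcal A\to\mathbb R$, let $d_\pi(s)=\sum_a\pi(a|s)d(s,a)$, and abbreviate $\mu d_\pi$ to $\mu d$. With expectations under the nominal chain, define

$$\|d\|_t=\max_s\Big(\frac1t\,\mathbb E_s\sum_{i<t}d(s_i,a_i)^2\Big)^{1/2},\qquad Gd=\sum_{i\ge0}(P^id_\pi-\mu d).$$

Thus $Gd$ is the nominal relative value function of the reward $d$.

**Theorem 3.1 (Robust Bellman equation).** *Under Assumptions 1 and 2, the map $f\mapsto r-DGf$ is a $1/2$-contraction in $\|\cdot\|_t$. Its fixed point $f^*$ satisfies $\|f^*\|_t\le2$ and $g^\pi_{\mathcal P}=\mu f^*$. The pair $(g,V)=(\mu f^*,Gf^*)$ solves*

$$V(s)+g=\sum_a\pi(a|s)\big(r(s,a)+\sigma_s^a(V)\big).\tag{2}$$

The robust average reward is therefore the nominal average of a corrected reward. We estimate the correction one quantile block at a time.

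Let $u_0$ be the largest power of $1/2$ not exceeding $t^{-B}$. Let $\mathcal I$ consist of the intervals $[u,2u]$ and $[1-2u,1-u]$ for $u=u_0,2u_0,\dots,1/4$. There are $O(\log t)$ of them. Write $\psi_I,\theta_I,\kappa_I$ for the values of $\psi,\theta,\kappa$ at the length $|I|$.

For a bounded random variable $X$, let $F_X$ be the quantile function of $X-\mathbb EX$. Let $\mathcal F=\{1-w:w\in\mathcal W\text{ nonincreasing}\}$, and define

$$A_I(X)(x)=\int_{I\cap[0,x]}F_X,\qquad \Psi\big((A_I)_I\big)=\sup_{\varphi\in\mathcal F}\sum_{I\in\mathcal I}\int_I\varphi\,dA_I .$$

We write $A_I^{s,a}(V)$ when $X=V(s')$ with $s'\sim\mathsf P_s^a$. Then $\Psi((A_I^{s,a}(V))_I)$ equals $DV(s,a)$ apart from the two extreme tails. The next lemma shows that noisy access to $V$ suffices to estimate each block.

**Lemma 3.2.** *Suppose an oracle returns, at any state $s'$, independent samples with mean $V(s')$ and second moment at most $R^2$. For every $n\ge1$, there is an estimator $\hat A_I$ that uses $O(n\log^2(2n))$ oracle calls and transitions and satisfies*

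$$\big(\mathbb E\|\hat A_I-A_I^{s,a}(V)\|_\infty^2\big)^{1/2}=O\big(R\log(2n)\sqrt{|I|/n}\big).$$

Set $\varepsilon_0=\varepsilon/\Lambda$, $k_0=B(B+1)$, $L=\lceil(3k_0+B+4)\log_2t\rceil$ and $T=Lt$. In Algorithm 1, the weight $z$ measures how much the current call can influence the final answer.

**Algorithm 1: $\mathrm{Rollout}(z,s)$**

1. Draw $i$ uniformly from $\{0,\dots,T-1\}$, and follow $\pi$ from $s$ to $(s_i,a_i)$.
2. For $j\ge0$, let $D_j$ denote a fresh evaluation of $\Psi((\hat A_I)_I)$ at $(s_i,a_i)$. Here $\hat A_I=0$ if $z\theta_I<\varepsilon_0$ or $4^j\kappa_I<1$. Otherwise $\hat A_I$ is given by Lemma 3.2, with $n=4^j\kappa_I$ and oracle $\mathrm{Rollout}(z\theta_I,\cdot)$.
3. Compute $\hat D=D_0$. Select each $j\in\{1,\dots,L\}$ with probability $4^{-j}$, and none with the remaining probability. If $j$ is selected, add $4^j(D_j-D_{j-1})$ to $\hat D$.
4. Return $T\big(r(s_i,a_i)-\hat D\big)$.

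The final estimate averages independent copies of $\mathrm{Rollout}(1,s_T)/T$, where $s_T$ is reached by $T$ nominal steps from a fixed state.

**Theorem 3.3 (Upper bound).** *Under Assumption 2,*

$$N(t,\varepsilon)\le\frac{\Lambda t}{\varepsilon^2}\,K(\varepsilon/\Lambda)$$

*whenever the right-hand side is less than $t^B$.*

## 4 Lower Bound and Policy Selection

**Theorem 4.1 (Lower bound).** *Under Assumption 2,*

$$N(t,\varepsilon)\ge\min\Big\{t^B,\ \frac{t}{\Lambda\varepsilon^2}\,K(\Lambda\varepsilon)\Big\}.$$

Both theorems hold for each individual $\mathcal W$. Since $B$ is arbitrary, they cover the whole polynomial range.

**Remark 4.2.** Formula (1) is explained by the identity

$$\kappa(u)=\theta(u)^2\max\{t,1/u\}.\tag{3}$$

A level of nesting at scale $u$ multiplies the signal by $\theta(u)$, and the cost of observing it by $\max\{t,1/u\}$. The hardest instance uses the most expensive sequence of levels whose signal still exceeds $\varepsilon$.

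The same formula governs the choice between policies.

**Corollary 4.3.** *Let $\Pi$ be a finite class of policies satisfying Assumption 1. A policy whose robust average reward is within $2\varepsilon$ of the best in $\Pi$ can be found, with probability $2/3$, from $O(|\Pi|\log(2|\Pi|)\,N(t,\varepsilon))$ queries. Under Assumption 2, the lower bound of Theorem 4.1 holds for finding an $\varepsilon$-optimal policy even when $|\Pi|=2$.*

## 5 Case Studies

Take radius $\delta=t^{-\alpha}$ and accuracy $\varepsilon=t^{-\beta}$, with $\alpha>1$ and $\beta>0$. Assume that $2\beta/(\alpha-1)$ is not an integer, and let $n$ be its integer part. Define the excess exponent $E$ by

$$\lim_{t\to\infty}\frac{\log N(t,\varepsilon)}{\log t}=1+2\beta+E.$$

The Cressie–Read set of order $\rho>1$ is the $f$-divergence ball with $f(x)=(x^\rho-\rho x+\rho-1)/(\rho(\rho-1))$. Order $2$ gives the Chi-square set, and the limit $\rho\to1$ gives KL. Let $\rho_*=\rho/(\rho-1)$. The CVaR set is $\{w\le1+\delta\}$. The total variation and contamination sets are the usual ones, which may leave the nominal support.

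**Theorem 5.1.** *The excess exponent is as follows, where an empty maximum is ignored.*

| Uncertainty set | $E$ |
|---|---|
| Chi-square; Cressie–Read with $\rho\ge2$ | $(2-\alpha)_+\,n$ |
| CVaR | $(2-\alpha)_+\lfloor n/2\rfloor$ |
| Cressie–Read with $1<\rho<2$ | $\max\big\{(2-\alpha)_+n,\ \max_{2\le j\le n}\big[(j-1)(2-\alpha)+(\rho_*-2)(\beta-\frac{j(\alpha-1)}2)\big]\big\}$ |
| KL | $(2-\alpha)_+\,n$ if $n\le1$, and $\infty$ otherwise |
| Total variation; contamination | $0$ if $n\le1$, and $\infty$ otherwise |

*For $0<\alpha\le1$, $E=\infty$ for all of these sets.*

For example, take $\delta=t^{-3/2}$ and $\varepsilon=t^{-0.6}$. Up to factors $t^{o(1)}$, nominal evaluation costs $t^{2.2}$, CVaR costs $t^{2.7}$ and Chi-square costs $t^{3.2}$. No polynomial budget suffices for KL. The last row also covers the $1$-Wasserstein set for the discrete metric.

## 6 Conclusion

We determined the polynomial order of the sample complexity of robust average-reward evaluation in arbitrarily large state spaces. It depends on a law-invariant uncertainty set only through the function $\psi$. Our bounds count simulator calls, not arithmetic operations. They do not determine the growth rate beyond the polynomial range, and they do not cover general Wasserstein metrics or optimization over all policies.

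## A Nested Rollouts for Policy Evaluation

### A.1 Proof of Theorem 3.1

Each $\varphi\in\mathcal F$ is monotone, and $|\varphi|\le\psi_I/|I|$ on $I$ by Lemma D.1. Integration by parts gives

$$|\Psi(A)-\Psi(A')|\le\sup_{\varphi}\Big|\sum_I\int_I\varphi\,d(A_I-A_I')\Big|\le3\sum_I\frac{\psi_I}{|I|}\|A_I-A'_I\|_\infty.\tag{4}$$

Passing to quantile functions does not increase $L^2$ or $L^\infty$ distances. Hence

$$\|A_I(X)-A_I(X')\|_\infty\le\min\big\{|I|\,\mathrm{sp}(X-X'),\ \sqrt{|I|}\,\mathrm{sd}(X-X')\big\}.\tag{5}$$

Combining (5) with Lemma D.2,

$$\Big\|(s,a)\mapsto\frac{\psi_I}{|I|}\|A_I^{s,a}(Gf)-A_I^{s,a}(Gf')\|_\infty\Big\|_t\le6\theta_I\|f-f'\|_t.\tag{6}$$

By Lemma D.1, $DV=\sup_\varphi\int_0^1\varphi F_V$, and the integral of $|\varphi|$ outside the blocks is at most $6\psi(u_0)$. Therefore

$$\big|DV(s,a)-\Psi\big((A_I^{s,a}(V))_I\big)\big|\le6\psi(u_0)\,\mathrm{sp}(V).\tag{7}$$

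Likewise, the tails contribute at most $6\psi(u_0)\mathrm{sp}(V-V')$ to $|DV-DV'|$. Since $t\psi(u_0)=\theta(u_0)$, Assumption 2 gives

$$\|DGf-DGf'\|_t\le\Big(24\theta(u_0)+18\sum_I\theta_I\Big)\|f-f'\|_t\le\tfrac12\|f-f'\|_t.$$

The map sends $0$ to $r$, so $\|f^*\|_t\le2$. For $V=Gf^*$, the identity $V-PV=f^*_\pi-\mu f^*$ is exactly (2).

Telescoping (2) shows that every admissible kernel, or sequence of kernels, has average reward at least $\mu f^*$. A kernel attaining each $\sigma_s^a(V)$ within $\eta$ has average reward at most $\mu f^*+\eta$. Thus $g^\pi_{\mathcal P}=\mu f^*$. ∎

### A.2 Proof of Lemma 3.2

Let $\ell=\lceil\log_4n\rceil+1$ and draw $s'\sim\mathsf P_s^a$. For $1\le l\le\ell$, let $U_l$ be the median of $O(\ell)$ averages, each of $4^{l+1}$ oracle calls at $s'$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-4^{-\ell}$ we have $|U_l-V(s')|\le R2^{-l}$ for all $l$.

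Set $X_0=0$, and let $X_l$ be the point nearest to $U_l$ within distance $3R2^{-l}$ of $X_{l-1}$. Since $|V|\le R$, we have $X_l=U_l$ on the event above. Also $|X_l|\le3R$ always. Hence $\|X_\ell-V(s')\|_2\le5R2^{-\ell}$, and (5) gives

$$\|A_I(X_\ell)-A_I^{s,a}(V)\|_\infty\le5R2^{-\ell}\sqrt{|I|}.$$

Write $A_I(X_\ell)=\sum_l[A_I(X_l)-A_I(X_{l-1})]$. Estimate term $l$ by its empirical version from $4^{\ell-l}$ independent copies of $(X_{l-1},X_l)$, each with its own $s'$. This costs $O(\ell4^\ell)$ calls per term. By Lemma D.3, each term has root mean square error $O(R2^{-\ell}\sqrt{|I|})$. Summing over $l$ proves the lemma. ∎

### A.3 Proof of Theorem 3.3

We may assume $\Lambda\le t$. If $\theta(u_0)\ge\varepsilon_0$, then $K(\varepsilon_0)\ge\varepsilon_0^2/u_0$ by (3), and the claimed bound is at least $t^B$. So assume $\theta(u_0)<\varepsilon_0$. Since $\varepsilon_0\ge t^{-B-1}$, the recursion has depth at most $k_0$.

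**The target of the recursion.** Put $f_z=0$ for $z<\varepsilon_0$. For $\varepsilon_0\le z\le1$, put

$$f_z(s,a)=r(s,a)-\Psi\big((A_I^{s,a}(Gf_{z\theta_I}))_I\big).$$

Induction with (4) and (6) gives $\|f_z\|_t\le2$. Let $e_z=z\|f_z-f^*\|_t$. If $z<\varepsilon_0$, then $e_z\le2\varepsilon_0$. Otherwise (4), (6), (7) and $\mathrm{sp}(Gf^*)\le8t$ give

$$e_z\le48\varepsilon_0+18\sum_Ie_{z\theta_I}.$$

Hence $e_1\lesssim\varepsilon_0$. For large $C$, it follows that $|\mu f_1-g^\pi_{\mathcal P}|\le\varepsilon/4$.

**Moments and cost.** For $z\ge\varepsilon_0$, let $W_z(s)$ be the mean of $\mathrm{Rollout}(z,s)$. Let $R_z^2$ and $c_z$ be the maxima over $s$ of its second moment and its expected number of queries. Put $b_z=\|W_z-T\mu f_z-Gf_z\|_\infty$. Call $I$ *active* if $z\theta_I\ge\varepsilon_0$. We prove by induction on the remaining depth that

$$R_z\lesssim t,\qquad c_z\lesssim tK(\varepsilon_0/z),\qquad b_z\le t^2\big(2^{-L}+\max_{I\text{ active}}b_{z\theta_I}\big),\tag{8}$$

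where an empty maximum is zero. By the choice of $L$, the last inequality implies $b_z\le t^{-B-1}$.

Let $\bar D(s,a)$ be $\Psi$ applied to $A_I^{s,a}(W_{z\theta_I})$ on the active blocks and to zero on the others. The blocks ignore additive constants, so (4) and (5) give

$$|r-\bar D-f_z|\le6|\mathcal I|\max_{I\text{ active}}b_{z\theta_I}.\tag{9}$$

In $D_j$, each active block has root mean square error $\lesssim t\sqrt{|I|/(4^j\kappa_I)}$. This follows from Lemma 3.2 when $4^j\kappa_I\ge1$, and from (5) otherwise. Since $\psi_I/\sqrt{|I|}=\sqrt{\kappa_I}/t$, inequality (4) yields $\|D_j-\bar D\|_2\lesssim2^{-j}$. Conditionally on $(s_i,a_i)$, therefore,

$$|\mathbb E\hat D-\bar D|=|\mathbb ED_L-\bar D|\lesssim2^{-L},\qquad\mathbb E(\hat D-\bar D)^2\lesssim1.\tag{10}$$

As $T$ is a multiple of $t$, we have $\mathbb Ef_z(s_i,a_i)^2\le\|f_z\|_t^2\le4$. With (9) and (10), this gives $R_z\lesssim t$. Next,

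$$\sum_{i<T}P^i(f_z)_\pi=T\mu f_z+Gf_z-P^TGf_z,\qquad\|P^TGf_z\|_\infty\le8t\,2^{-L}.$$

With (9) and (10), this gives the bound on $b_z$.

Each active block makes $\lesssim\kappa_I$ recursive calls in expectation, so

$$c_z\lesssim t+\sum_{I\text{ active}}\kappa_Ic_{z\theta_I}.$$

By (1), $K(\eta)\ge1$ for $\eta\le1$, and $K(\eta)\ge\kappa_IK(\eta/\theta_I)$ when $\theta_I\ge\eta$. This proves the bound on $c_z$. The depth is bounded in terms of $B$, so the accumulated factors remain polylogarithmic, and (8) follows.

**The final average.** The variable $\mathrm{Rollout}(1,s_T)/T$ has mean within $\varepsilon/2$ of $g^\pi_{\mathcal P}$, and second moment $\lesssim1$. An average of $\lesssim\varepsilon^{-2}$ copies is thus $\varepsilon$-accurate with probability at least $5/6$. Stopping at six times the bound on the expected cost loses probability at most $1/6$. The resulting budget is $\lesssim tK(\varepsilon_0)/\varepsilon^2$. ∎

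## B Proof of Theorem 4.1

It suffices to prove

$$N(t,\varepsilon)\gtrsim\frac t{\varepsilon^2}\prod_{i=1}^k\kappa(u_i)\quad\text{whenever}\quad\prod_{i=1}^k\theta(u_i)\ge\frac{\Lambda\varepsilon}2\ \text{ and all }u_i\ge t^{-B}.\tag{11}$$

Indeed, suppose a list admissible for $K(\Lambda\varepsilon)$ contains a scale below $t^{-B}$. Then $\theta(t^{-B})\ge\Lambda\varepsilon/2$ by Lemma D.1(b), and (11) for this single scale gives $N\ge t^B$.

Assumption 2 implies $k\le B^2$. Set

$$m=\lfloor t/(4k+3)\rfloor,\qquad J=\lceil(2B+2)\log_2t\rceil,\qquad H=81J^4.$$

Replace each scale $u$ by a maximizer of $\psi(v)/\sqrt v$ on $[u,1/2]$. This decreases neither $\theta$ nor $\kappa$, and it ensures

$$\psi(v)\le\psi(u)\sqrt{v/u}\qquad(u\le v\le1/2).\tag{12}$$

If $u>(32H)^{-2}$, replace it by $1/2$. By Lemma D.1(b), this loses only logarithmic factors in $\theta$ and $\kappa$. We use the notation $\psi_\pm,\bar\psi,\underline q$ of Lemma D.1.

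### B.1 One round

A *round* of type $b\in\{0,1\}$ consists of three transitions. It draws a flag $\zeta\sim\nu_b$, then a sign $\varsigma$, and then a bit $\xi$ with mean $p+\varsigma\zeta p(1-p)$. The laws $\nu_0,\nu_1$ will be finitely supported in $[-2,2]$, with equal first $J$ moments. In particular, $\xi$ has the same nominal mean $\bar\lambda\le2p$ under both types.

We also specify whether the adversary wants to raise or to lower $\xi$. Let $\lambda_b$ be the extreme mean it can achieve. We will arrange that

$$u\lesssim p\lesssim u,\qquad|\lambda_1-\lambda_0|\gtrsim\psi(u),\qquad|\lambda_b-\bar\lambda|\lesssim\psi(u).\tag{13}$$

**Case $u\le(32H)^{-2}$.** Choose $\iota\in\{+,-\}$ with $\psi_\iota(u)=\psi(u)$. The adversary moves $\xi$ in direction $\iota$. By (12) and Lemma D.1(b), $\psi_\iota\le\sqrt H\psi(u)$ on $[0,Hu]$.

Suppose a polynomial $Q$ of degree at most $J$ were within $\psi(u)/4$ of $\psi_\iota$ on this interval. Markov's inequality $\|Q'\|_\infty\le2J^2\|Q\|_\infty/(Hu)$ would give $|Q(u)-Q(0)|\le4\psi(u)/9$. But $\psi_\iota(0)=0$ forces $Q(u)-Q(0)\ge\psi(u)/2$, a contradiction.

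Lemma D.4 now gives two laws for $x\in[0,Hu]$ with equal first $J$ moments, under which the means of $\psi_\iota(x)$ differ by at least $\psi(u)/2$. Take $p=Hu/2$, $\varsigma=1$ and $\zeta=(x-p)/(p(1-p))$.

Given $x$, the extreme mean of $\xi$ is $x+\iota\psi_\iota(x)$. Perturbing the law of the flag changes the expectation of this quantity by at most

$$\bar\psi\big(Hu+\sqrt H\psi(u)\big)\le\psi(u)\big(2H\sqrt u+\sqrt{H/t}\big)\le\psi(u)/8.$$

Here we used $\bar\psi\le2\psi(u)/\sqrt u$, which follows from (12), and $\bar\psi\le t^{-1/2}$. This proves (13).

**Case $u=1/2$.** Write $\psi=\psi(1/2)$. The adversary lowers $\xi$. The uniform distance from $|v|$ to the polynomials of degree at most $J$ on $[-1,1]$ is $\Omega(1/J)$ (Bernstein, 1914). Lemma D.4 thus gives two laws for $v$ with equal first $J$ moments and $\mathbb E_0|v|-\mathbb E_1|v|\ge c/J$, for an absolute constant $c>0$.

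Let $\varsigma$ be uniform on $\{\pm1\}$, and let $\xi$ have mean $p+\varsigma\eta v$, where $p\in[1/3,2/3]$ and $\eta\le1/12$. Given $v$, the extreme mean of $\xi$ is

$$p-\tfrac12[\psi_-(p+\eta v)+\psi_-(p-\eta v)]-2\eta\psi|v|+O(\psi^2).$$

This varies by $O(\psi)$ with $v$, so perturbing the flag contributes another $O(\psi^2)$. Hence

$$\lambda_1-\lambda_0\ge\frac{2c\eta\psi}J+\Delta(p)-O(\psi^2),\qquad\Delta(p)=\tfrac12(\mathbb E_0-\mathbb E_1)[\psi_-(p+\eta v)+\psi_-(p-\eta v)].$$

By Lemma D.1, $\psi_-$ is $8\psi$-Lipschitz on $[1/4,3/4]$. The integral $\int_{1/3}^{2/3}\Delta$ consists of second differences of its antiderivative at the two endpoints, so it is $O(\psi\eta^2)$. Choose $p$ with $\Delta(p)\ge-O(\psi\eta^2)$, and take $\eta$ to be a small constant times $1/J$. Since $\psi\le t^{-1/2}$, this proves (13).

### B.2 One level

A *level* of type $b$ runs $m$ rounds of type $b$ and keeps the sum of their bits. Put

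$$a=\min\{1,(mp)^{-1/2}\},\qquad y=\pm a\Big(\sum_{i=1}^m\xi_i-m\bar\lambda\Big),$$

with the plus sign when the adversary lowers $\xi$. A last transition outputs $1$ with probability $\Phi(y)$, and $0$ otherwise, where $\Phi$ is the standard normal distribution function.

**The robust gap.** Suppose the adversary minimizes the probability of output $1$. The continuation value is monotone in the running sum. Also, $\sigma$ commutes with adding constants and with positive scaling. Backward induction therefore replaces each round by a bit of mean $\lambda_b$. The least probability of output $1$ is $\Gamma(\lambda_b)$, where

$$\Gamma(\lambda)=\mathbb E\,\underline q\big(\Phi(\pm a(\mathrm{Bin}(m,\lambda)-m\bar\lambda))\big).$$

Differentiating, and putting $y'=\pm a(\mathrm{Bin}(m-1,\lambda)-m\bar\lambda)$, we get

$$|\Gamma'(\lambda)|=m\,\mathbb E\big|\underline q(\Phi(y'\pm a))-\underline q(\Phi(y'))\big|.$$

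Let $\lambda$ lie between $\lambda_0$ and $\lambda_1$. By (13), $ma|\lambda-\bar\lambda|\lesssim\theta(u)$, so $ma|\lambda-\bar\lambda|\le1$. Thus $|\mathbb Ey'|\le2$ and $\mathrm{Var}(y')\le3$, which gives $|y'|\le5$ with probability at least $1/2$. By Lemma D.1(d), the slope of $\underline q\circ\Phi$ on $[-6,6]$ is bounded below by a positive constant. Since $\Gamma$ is monotone,

$$|\Gamma(\lambda_1)-\Gamma(\lambda_0)|\gtrsim ma\,\psi(u)\gtrsim\theta(u).\tag{14}$$

Relabel the types, if necessary, so that type $1$ has the larger value.

**Indistinguishability.** We first work in a *tree model*. Querying a node returns its reward and creates a fresh child. The learner sees each node's position in the construction, but not its type, flag, sign or running sum. Transcripts include the learner's random seed.

Within one level, a *leaf query* reveals the output bit of one chosen leaf. Put

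$$M=\lfloor1/(64pa^2)\rfloor,\qquad\text{so that}\qquad\max\{t,1/u\}\lesssim M\le t^B.$$

**Lemma B.1.** *If a learner makes a bounded random number $\tau$ of leaf queries, then its transcripts under the two types satisfy $\mathrm{TV}\le2\min_b\mathbb E_b\tau/M$.*

*Proof.* Suppose first that $\tau\le M$. We may give the learner $y+Z$, with a fresh standard normal $Z$ for each leaf, because the sign of this variable has the law of the output.

Draw each hidden variable only when it first lies above a queried leaf. At most $Mm$ flags are drawn. Change their laws from $\nu_0$ to $\nu_1$ one at a time, in the order drawn. Two consecutive experiments differ only in the law of one flag $\zeta$.

In comparing them, let the learner itself generate everything except $\zeta$, the bits $\xi_c$ that end this flag's round, and the noise at leaves below those bits. It then makes at most $M$ adaptive observations of the form $a\xi_c+Z$. Given $\zeta$, the bits are independent with means $p+\varsigma_c\zeta p(1-p)$, and the signs $\varsigma_c$ are known.

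Take $\zeta=0$ as the reference measure, and let $x_c$ be the posterior mean of $\xi_c$ under it. By Bayes' rule, the likelihood ratio of the transcript is the polynomial

$$F(\zeta)=\prod_c\big(1+\varsigma_c\zeta(x_c-p)\big)=\sum_jF_j\zeta^j.$$

Let $e(x)=x-p-p\log(x/p)$, so that $e(x)\ge(x-p)^2/2$ on $(0,1]$. For complex $\zeta$, define

$$\chi_c=1+2\varsigma_c(x_c-p)\,\mathrm{Re}\,\zeta+4|\zeta|^2e(x_c)\ \ge\ \max\big\{\tfrac12,\ |1+\varsigma_c\zeta(x_c-p)|^2\big\}.$$

Initially every $\chi_c$ equals $1$. An observation changes one $x_c$, by a martingale increment. The expected increase of $-\log x_c$ is the KL divergence of the predictive law from $\mathcal N(a,1)$, which is at most $a^2/2$ by convexity. So the expected increase of $\chi_c$ is at most $2|\zeta|^2pa^2\le4|\zeta|^2pa^2\chi_c$. It follows that

$$\mathbb E|F(\zeta)|^2\le\mathbb E\prod_c\chi_c\le\exp(4|\zeta|^2pa^2M).$$

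Parseval's identity on the circle $|\zeta|=4$ gives $\|F_j\|_2\le2\cdot4^{-j}$. The two laws of $\zeta$ share $J$ moments and are supported in $[-2,2]$. Hence consecutive experiments are within total variation $\sum_{j>J}2^j\|F_j\|_2\le2^{1-J}$. Summing over the flags, $\mathrm{TV}\le Mm2^{1-J}\le1/M$.

For a general learner, fix its seed. If it makes no leaf query, then $\mathrm{TV}=0$. Otherwise $\tau\ge1$ always, and truncation after $M$ leaf queries gives

$$\mathrm{TV}\le1/M+\mathbb P_b(\tau>M)\le2\mathbb E_b\tau/M$$

for either $b$. Averaging over the seed completes the proof. ∎

### B.3 The hard instance

There is one action. A waiting state moves to a root with probability $1/(2t)$, and otherwise stays put. The root starts an excursion of exactly $t$ steps, which ends at the waiting state:

1. The root enters level $k$, with type $1$ chosen with probability $x\in\{1/2,\,1/2+\gamma\}$.
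2. For $j=k,\dots,1$, level $j$ is built from the scale $u_j$. Its output is the type of level $j-1$.
3. Level $0$ of type $b$ is a deterministic path of $m$ states with reward $0$, followed by $m$ states with reward $b$.
4. A deterministic path fills the remaining steps.

All other rewards are zero. From any state, the chain is at the waiting state at time $t$ with probability at least $(1-\frac1{2t})^t\ge\frac12$. So Assumption 1 holds.

By (14) and backward induction, the worst-case excursion rewards $v_0,v_1$ from the two types of level $k$ satisfy $v_1-v_0\gtrsim t\prod_i\theta(u_i)$. The excursion length is fixed, so the renewal-reward formula gives

$$g^\pi_{\mathcal P}=\frac{v_0+\underline q(x)(v_1-v_0)}{t+1/\underline q(1/(2t))}.$$

The denominator is at most $5t$, because $\theta(1/(2t))\le1/4$. Also $\underline q(1/2+\gamma)-\underline q(1/2)\ge\gamma/2$. We can therefore choose

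$$\gamma\lesssim\varepsilon\Big/\prod_i\theta(u_i)\tag{15}$$

so that the two values of $x$ give robust average rewards more than $2\varepsilon$ apart. For large $C$, we have $\gamma\le1/4$.

### B.4 Composition

Say that level $j$ has *rate* $\omega_j$ if every learner making a bounded number $\tau$ of queries in the subtree of a level-$j$ entry node has

$$\mathrm{TV}\le\omega_j\min_b\mathbb E_b\tau$$

between its transcripts under the two types. The subtree stops at the end of the excursion. Level $0$ has rate $1/m$, since nothing is revealed during the first $m$ queries.

We claim that level $j$ has rate $2\omega_{j-1}/M_j$. Replace each level-$(j-1)$ subtree by the simulator of Lemma D.5. This leaves the law of the transcript unchanged. The learner and the simulators together form a learner for one level, whose leaf queries are the simulators' peeks.

Condition on the types of all these subtrees, and on all randomness except that of one simulator. That simulator then faces a deterministic learner. So it peeks with probability at most $\omega_{j-1}$ times the expected number of queries it receives. Summing over subtrees, the expected number of peeks is at most $\omega_{j-1}\mathbb E_b\tau$. Lemma B.1 proves the claim, and hence

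$$1/\omega_k\gtrsim t\prod_i\max\{t,1/u_i\}.\tag{16}$$

Now make the same replacement at the children of the root. A learner with $N$ queries becomes a sequential test that sees at most $\omega_kN$ independent $\mathrm{Bernoulli}(x)$ bits in expectation. By the chain rule, the KL divergence between its transcripts for the two values of $x$ is at most $4\gamma^2\omega_kN$. A successful estimator has $\mathrm{TV}\ge1/3$, so Pinsker's inequality gives $N=\Omega(1/(\gamma^2\omega_k))$. With (3), (15) and (16), this proves (11) in the tree model.

**Passing to a finite MDP.** The chain above has a finite state set $\mathcal X$. Replace each state by $n$ copies, let each transition choose a uniformly random copy, and name the states by a uniformly random permutation. Assumption 1 is preserved. By law invariance, a solution of (2) lifts to the copies, so the robust average reward is unchanged.

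Fix $N$ and let $n\to\infty$. The probability that a sampled successor has been seen before tends to zero. The hidden state behind a previously unseen name is asymptotically uniform on $\mathcal X$. A learner in the tree model can simulate such a state and its descendants by itself, since only the transition at the root is unknown, and it can query the root whenever needed. The two models therefore differ by $o(1)$ in total variation, and (11) follows. ∎

### B.5 Proof of Corollary 4.3

For the upper bound, evaluate each policy by the median of $O(\log(2|\Pi|))$ runs and select the largest estimate.

For the lower bound, add a second action that leads from every state to a new state. Its reward is the midpoint of the two possible robust average rewards in Section B.3. From the new state, the first action leads to the waiting state. Both constant-action policies satisfy Assumption 1, and an $\varepsilon$-optimal choice between them identifies $x$. ∎

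## C Proof of Theorem 5.1

Take $B$ large. Since $2\beta/(\alpha-1)$ is not an integer, logarithmic changes in $\varepsilon$ do not affect the exponents below.

**Divergence balls.** By Jensen's inequality, $\psi(u)$ is the largest $|d|$ with

$$uf(1+d/u)+(1-u)f\big(1-d/(1-u)\big)\le\delta.$$

We have $f(1+y)\asymp y^2$ for $|y|\le1$. For $y\ge1$, we have $f(1+y)\asymp y^\rho$, or $y\log(1+y)$ in the KL case. Thus $\psi(u)\asymp\sqrt{\delta u}$ for $u\ge\delta$. For $u<\delta$, we have $\psi(u)\asymp\delta(u/\delta)^{1/\rho_*}$, or $\delta/\log(e\delta/u)$ in the KL case.

Among the scales $u\ge\delta$, both $\theta$ and $\kappa$ are largest, up to constants, at $u=1/2$. There $\theta\asymp t^{-(\alpha-1)/2}$ and $\kappa\asymp t^{2-\alpha}$. At most $n$ such levels fit in (1), which gives the exponent $(2-\alpha)_+n$. It remains to consider the scales $u<\delta$.

- For $\rho\ge2$, they improve neither $\theta$ nor $\kappa$.
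- For $\rho<2$, the scale $u=\delta t^{-\rho_*x}$ has $\theta\asymp t^{-(\alpha-1)-x}$ and $\kappa\asymp t^{2-\alpha+(\rho_*-2)x}$. Two such levels with parameters $x,x'$ can be replaced by one with parameter $x+x'$ and one at $u=1/2$. So one such level suffices. With $j-2$ levels at $u=1/2$, the best choice is $x=\beta-j(\alpha-1)/2$, which gives the stated maximum.
- For KL, they have $\theta=O(\delta t)$ and are inadmissible when $n\le1$. When $n\ge2$, the scale $u=t^{-B}$ is admissible for every large $B$, so $E=\infty$.

**CVaR.** Here $\psi(u)\asymp\min\{u,\delta\}$. Both $\theta$ and $\kappa$ are largest, up to constants, at $u=\delta$, where $\theta\asymp\delta t$ and $\kappa\asymp\delta t^2$. At most $\lfloor n/2\rfloor$ such levels fit.

**Total variation and contamination.** Moving each row by at most $\delta$ in total variation changes the average reward by at most $\delta\,\mathrm{sp}(Gr)\le4\delta t$. If $n\le1$, this is $o(\varepsilon)$. The problem then has the exponent of the nominal case $\mathcal W=\{1\}$, for which $K=1$.

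If $n\ge2$, consider a chain in which every state has reward $1$ and moves to a fixed state $s_0$. Its robust average reward is $1$. Modify one uniformly random state other than $s_0$, giving it reward $0$ and a self-loop of probability $1-1/t$. Both chains satisfy Assumption 1. By sending mass $\delta$ to the modified state, the adversary lowers the average reward by at least $\delta t/(1+\delta t)>2\varepsilon$. Finding that state takes $\Omega(|\mathcal S|)$ queries, so $N=\infty$.

**The case $\alpha\le1$.** For a fixed uncertainty set and accuracy, $N$ is nondecreasing in $t$. Apply the table with mixing time $\lfloor t^s\rfloor$, and let $s\uparrow\alpha$ along values that avoid the jumps. The exponents tend to infinity. ∎

## D Technical Lemmas

**Lemma D.1.** *Let $\psi_+(x)=\sup_{\varphi\in\mathcal F}(-\int_0^x\varphi)$ and $\psi_-(x)=\psi_+(1-x)$, so that $\psi=\max\{\psi_+,\psi_-\}$. Let $\bar\psi=\sup\psi$ and $\underline q(x)=x-\psi_-(x)$.*

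*(a) $DV(s,a)=\sup_{\varphi\in\mathcal F}\int_0^1\varphi F_V$, where $F_V$ is computed under $\mathsf P_s^a$. In particular, the extreme probabilities of an event of nominal probability $x$ are $\underline q(x)$ and $x+\psi_+(x)$.*

*(b) The functions $\psi_\pm(x)/x$ are nonincreasing, and $\psi(v)\le2\psi(u)$ for $v\le u\le1/2$.*

*(c) For $\varphi\in\mathcal F$ and $u\le1/2$, both $|\varphi(u)|$ and $|\varphi(1-u)|$ are at most $\psi(u)/u$. Hence $\psi_\pm$ are $(\psi(u)/u)$-Lipschitz on $[u,1-u]$. The integral of $|\varphi|$ outside $[u,1-u]$ is at most $6\psi(u)$.*

*(d) $0\le DV\le\bar\psi\,\mathrm{sp}(V)$, and under Assumption 2, $\bar\psi\le2\psi(1/2)\le t^{-1/2}$. The function $\underline q$ is nondecreasing, and $\underline q(x')-\underline q(x)\ge(x'-x)(1-\bar\psi/x)$ for $x'\ge x>0$.*

*Proof.* (a) Realize $s'$ as a function of a uniform point of $[0,1]$, so that $V(s')$ is nondecreasing. Conditional expectation given $s'$ maps $\mathcal W$ into itself, by Jensen's inequality. Thus $DV=\sup_{w\in\mathcal W}\int(1-w)F_V$. The rearrangement inequality allows us to take $w$ nonincreasing.

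(b) Each $\psi_\pm$ is a supremum of nonnegative concave functions that vanish at $0$ and $1$. Such functions have both properties.

(c) If $\varphi(u)<0$, monotonicity gives $u|\varphi(u)|\le\psi(u)$. Otherwise it gives $(1-u)\varphi(u)\le\psi(u)$. On $[0,u]$, the negative part of $\varphi$ integrates to at most $2\psi(u)$ by (b), and the positive part to at most $\psi(u)$. The other end is symmetric.

(d) Admissible distributions are within total variation $\bar\psi$ of the nominal one. The bound on $\bar\psi$ follows from (b) and $\theta(1/2)=\sqrt{2t}\,\psi(1/2)$. The last two claims hold because $\underline q(x)/x$ is nonnegative and nondecreasing. ∎

**Lemma D.2.** *Let $h=Gd$, and let $\mathrm{sd}(h)(s,a)$ be its standard deviation under $\mathsf P_s^a$. Under Assumption 1,*

$$|\mu d|\le\|d\|_t,\qquad\mathrm{sp}(h)\le4t\|d\|_t,\qquad\|\mathrm{sd}(h)\|_t\le6\sqrt t\,\|d\|_t.$$

*Proof.* The first bound follows by starting the chain from $\mu$. For the second, let $U=\sum_{i<t}P^id_\pi$, so that $\|U\|_\infty\le t\|d\|_t$. Then $h=\sum_{j\ge0}P^{jt}(U-\mu U)$, and $P^t$ halves spans.

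For the third, write

$$\sum_{i<t}\big(h(s_{i+1})-Ph(s_i)\big)=h(s_t)-h(s_0)+\sum_{i<t}\big(d_\pi(s_i)-\mu d\big).$$

The right side has $L^2$ norm at most $6t\|d\|_t$. The left side is a martingale, and its second moment is at least $\mathbb E\sum_{i<t}\mathrm{sd}(h)(s_i,a_i)^2$. ∎

**Lemma D.3.** *Let $X,X'$ be bounded, with $|X-X'|\le c$. The empirical version of $A_I(X)-A_I(X')$ from $n$ independent pairs has root mean square uniform error $O(c\sqrt{|I|/n})$.*

*Proof.* By changing the signs of $X$ and $X'$, we may assume $I\subseteq[0,v]$ with $v=2|I|$. Put $Z=X-X'$. Centering contributes $|I|$ times the error of the empirical mean of $Z$, which is at most $|I|c/\sqrt n$ in $L^2$. It remains to treat the uncentered integrated quantiles.

Let $X_\lambda=X'+\lambda Z$, and let $U_\lambda$ be its rank in its own law, with ties broken at random. Then $U_\lambda$ is uniform on $[0,1]$. The integrated quantile of $X_\lambda$ at $x$ equals

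$$\min\{\mathbb E[\omega X_\lambda]:0\le\omega\le1,\ \mathbb E\omega=x\}.$$

This is concave in $\lambda$, with supergradient $\mathbb E[Z1\{U_\lambda\le x\}]$. Its change from $\lambda=0$ to $\lambda=1$ is the integral of that supergradient.

The same holds for the empirical law, with weights that place total mass $nx$ on the samples of lowest rank. These weights and the weights $1\{U_{\lambda,i}\le x\}$ are nested. So the empirical and population supergradients differ by at most

$$\Big|\frac1n\sum_iZ_i1\{U_{\lambda,i}\le x\}-\mathbb E[Z1\{U_\lambda\le x\}]\Big|+c\,\Big|\frac1n\sum_i1\{U_{\lambda,i}\le x\}-x\Big|.$$

Symmetrize each term, and apply Doob's inequality with the samples in rank order. The supremum of each term over $x\le v$ then has $L^2$ norm at most $4c\sqrt{v/n}$. Integrating over $\lambda$ proves the lemma. ∎

**Lemma D.4.** *Suppose no polynomial of degree at most $J$ is uniformly within $d$ of a bounded function $\phi$ on an interval. Then there are two finitely supported laws on that interval, with equal first $J$ moments, under which the means of $\phi$ differ by at least $2d$.*

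*Proof.* The constraints at $J+1$ points confine the polynomial to a compact set. So approximation within $d$ already fails on some finite set. Linear programming duality gives a signed measure on that set with total absolute mass $1$, which annihilates the polynomials and integrates $\phi$ to at least $d$. Double its positive and negative parts. ∎

**Lemma D.5 (Maurer et al., 2007).** *Consider two interactive systems with finite answer sets, indexed by $b\in\{0,1\}$. There is a simulator that reproduces system $b$ exactly, but learns $b$ only if it chooses to peek. Against any learner with a bounded number of queries, it peeks with probability equal to the total variation distance between the two transcripts.*

*Proof.* Let $p_b(h)$ be the probability that system $b$ gives the answers in a history $h$ to the queries in $h$. Put $p_*(h)=\min_bp_b(h)$.

Before peeking, the simulator answers a query $x$ by $y$ with probability $p_*(hxy)/p_*(h)$, and it peeks with the remaining probability. Once it has peeked, it answers $y$ with probability proportional to $p_b(hxy)-p_*(hxy)$.

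By induction, a history $h$ has total probability $p_b(h)$, of which $p_*(h)$ involves no peek. For a deterministic learner, summing $p_*$ over terminal histories gives $1-\mathrm{TV}$. For a randomized learner, average over the seed. ∎
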